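# A splitting theorem for analytic bonvex programs with more objectives than variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed symmetric dual programs are posed for separable objectives, and their second-order duality is proved under K-η-bonvexity. We ask whether bonvexity itself forces separability. Let $f:R^n\to R^k$ be real analytic on the whole space and K-η-bonvex near one regular efficient point; regularity requires $k>n$. We prove that $f$ is a quadratic map plus a sum of maps in separate groups of linear coordinates, where a group of $m$ coordinates carries at most $m+1$ independent objectives. It follows that at most $2n$ objectives are linearly independent modulo quadratic polynomials, and this bound is attained. In the extremal case, and also under a general position condition, the nonquadratic summands are plane curves parametrized proportionally to affine arclength. If $n\ge2$, $k\ge n+2$ and the first two derivatives at the regular point are generic, then $f$ is quadratic.

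2010 *Mathematics Subject Classification.* 90C29, 90C46, 26B25, 53A15

*Keywords.* Multiobjective programming, Mixed symmetric duality, K-η-bonvexity, Separability, Rigidity

## 1 Introduction

A second-order dual replaces an objective by its Taylor polynomial of degree two and uses the minimum of that polynomial as a lower bound. Convexity does not make such a bound valid, so the theory rests on special classes of functions. The reach of its theorems depends on how large these classes are.

Second-order duality goes back to Mangasarian [11] and Mond [12]. Gulati and Mehndiratta [3] and Gupta and Kailey [4] treated multiobjective programs over cones using cone-bonvex functions. Bector et al. [2] and Ahmad and Husain [1] studied mixed symmetric duals, which combine a Wolfe and a Mond-Weir dual. Kailey and Gupta [8] brought the two lines together. Their objective has the separable form $f(x_1,y_1)+g(x_2,y_2)$, and their weak duality theorem assumes that $f$, $g$ are K-η-bonvex in the first variable and $-f$, $-g$ in the second.

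Separability and bonvexity appear there as unrelated assumptions. We ask whether the second forces the first. For maps analytic on $R^n$ with a regular efficient point, we show that it does, up to quadratic terms, as soon as $n+2$ objectives are independent modulo quadratic polynomials. We also show that the largest possible number of such objectives is exactly $2n$. The proofs use only a local form of the weighted inequality through which weak duality is established in [8]. They therefore apply to any other generalized convexity assumption that yields this inequality.

The closest work known to us is that of Zălinescu [16], who gave simple intrinsic characterizations of many second-order convexity notions. Our Lemma 1 is of that kind. Our theorems concern the global form of a map that satisfies such a condition for a whole open set of weights. The differential condition in Lemma 2 has a counterpart in statistics, where Hougaard [7], Kass [9] and Kass and Slate [10] consider parametrizations in which third derivatives of the log-likelihood vanish at its maximum. We know of no splitting theorem in either literature. Our proof adapts ideas from submanifold theory: principal normals [14], the cylinder theorem of Hartman and Nirenberg [6], and Moore's product lemma [13]. It also uses Harrison's centre of a form [5]. Everything needed from these sources is proved below.

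Section 2 contains definitions and four lemmas. Section 3 proves the splitting theorem and its consequences. Section 4 treats boundary solutions and gives examples showing the role of the hypotheses. Section 5 states what remains open.

## 2 Notations and preliminaries

Let $K\subset R^k$ be a closed convex pointed cone with positive polar cone $K^*$. We regard $D^pf(x)$ as a symmetric $p$-linear map into $R^k$, and write $\partial_v$ for differentiation along $v$. A map is *quadratic* if its components are polynomials of degree at most two. The Taylor polynomial of $f$ at $u$ is
$$q_u(y)=f(u)+Df(u)(y-u)+\tfrac12D^2f(u)(y-u,y-u).$$

**Definition 1** [3, 8] The map $f$ is *K-η-bonvex* on $S\subseteq R^n$ if for all $x,u\in S$ there is $\eta=\eta(x,u)\in R^n$ such that, for all $\zeta_1,\dots,\zeta_k\in R^n$,
$$\Big(f_i(x)-f_i(u)+\tfrac12\zeta_i^T\nabla^2f_i(u)\zeta_i-\eta^T[\nabla f_i(u)+\nabla^2f_i(u)\zeta_i]\Big)_{i=1}^k\in K. \tag{1}$$

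**Definition 2** A point $\bar x$ is *regular with weight* $\bar\lambda\in R^k$ if $Df(\bar x)$ has rank $n$, $\bar\lambda^TDf(\bar x)=0$, and $\bar\lambda^TD^2f(\bar x)$ is positive definite.

This requires $k>n$. If $\bar\lambda\in\operatorname{int}K^*$, then $\bar x$ is locally efficient, and we call it a *regular efficient point*. Our basic assumption at a regular point is
$$\min_{y\in R^n}\lambda^Tq_u(y)\le\lambda^Tf(x)\quad\text{for all }x,u\text{ near }\bar x\text{ and all }\lambda\text{ near }\bar\lambda. \tag{B}$$

To see its meaning, keep only the variable $x_1$ in the programs of [8]. The primal minimizes $f$ over a cone $C$. The dual maximizes
$$M=f(u)-\Big[u^Tw+\tfrac12\sum_i\lambda_ip_i^T\nabla^2f_i(u)p_i\Big]e_k,\qquad w=\sum_i\lambda_i[\nabla f_i(u)+\nabla^2f_i(u)p_i]\in C^*,$$
where $e_k=(1,\dots,1)^T$, $\lambda\in\operatorname{int}K^*$ and $\lambda^Te_k=1$. Taking every $p_i$ to be the Newton step of $\lambda^Tf$ gives $w=0$ and $\lambda^TM=\min\lambda^Tq_u$. Thus (B) is necessary for the weighted inequality $\lambda^Tf(x)\ge\lambda^TM$ near a regular efficient point in $\operatorname{int}C$.

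**Lemma 1.** *(a) If $f$ is K-η-bonvex on $S$, then $f(x)-q_u(u+\eta)\in K$ and $\lambda^TD^2f(u)$ is positive semidefinite, for all $x,u\in S$ and $\lambda\in K^*$. In particular, bonvexity near a regular efficient point implies (B).*

*(b) Suppose that every $\nabla^2f_i$ is positive definite on $S$, and that the inequality in (B) holds for all $x,u\in S$ and $\lambda\in R^k_+\setminus\{0\}$. Then $f$ is $R^k_+$-η-bonvex on $S$.*

**Proof** The $i$th entry in (1) equals
$$f_i(x)-q_{u,i}(u+\eta)+\tfrac12(\zeta_i-\eta)^T\nabla^2f_i(u)(\zeta_i-\eta).$$
For (a), take all $\zeta_i$ equal, first to $\eta$ and then to an arbitrarily large vector. For (b), let $\lambda$ range over the unit simplex. The minimax theorem [15] gives
$$\min_y\max_\lambda\lambda^T(q_u(y)-f(x))=\max_\lambda\min_y\lambda^T(q_u(y)-f(x))\le0,$$
where the minima are attained by coercivity. Take $\eta=y-u$ for a minimizer $y$ on the left. □

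Conversely, if (B) holds, choose a basis of weights close to $\bar\lambda$ having $\bar\lambda$ as a positive combination. By (b), the corresponding weighted sums form a map that is $R^k_+$-η-bonvex near $\bar x$.

For $x$ near a regular point, let $N(x)=\{\mu:\mu^TDf(x)=0\}$ and let $\lambda(x)$ be the orthogonal projection of $\bar\lambda$ on $N(x)$. Put
$$T=D^3f,\qquad h_\mu=\mu^TD^2f,\qquad h=h_{\lambda(x)},\qquad \rho=\lambda(x)^TD^4f.$$
The form $h$ is positive definite, and orthogonality in $R^n$ will refer to it. Define self-adjoint operators $S_\mu$ by $h(S_\mu a,b)=h_\mu(a,b)$.

**Definition 3** A *principal space* at $x$ is a maximal nonzero subspace on which each $S_\mu$, $\mu\in N(x)$, acts as a scalar. The regular point $\bar x$ is *simple* if no principal space at $\bar x$ has dimension greater than one. It is *generic* if it is simple and the operators $S_\mu$, $\mu\in R^k$, have no common eigenvector at $\bar x$.

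Distinct principal spaces are orthogonal. By compactness of the Grassmannians, being simple and being generic are open conditions.

**Lemma 2.** *Let $f$ be smooth and satisfy (B). Near $\bar x$, the map $T$ takes its values in $\operatorname{Im}Df$, and $\rho(v,v,v,v)\le0$ for all $v$.*

**Proof** Fix $x$ near $\bar x$ and $\lambda\in N(x)$ near $\bar\lambda$. Let $\Psi_p$ be the homogeneous part of degree $p$ in the Taylor series of $\lambda^Tf$ at $x$. Take $p=3$, or $p=4$ if $\Psi_3=0$. For $u=x+\varepsilon v$,
$$\lambda^Tq_u(x)=\lambda^Tf(x)+\Big(1-p+\tfrac{p(p-1)}2\Big)\varepsilon^p\Psi_p(v)+O(\varepsilon^{p+1}).$$
The gradient of $\lambda^Tq_u$ at $x$ is $O(\varepsilon^{p-1})$, and its Hessian is uniformly positive definite. Hence its minimum differs from $\lambda^Tq_u(x)$ by $O(\varepsilon^{2p-2})$, and $2p-2\ge p+1$. Now (B) gives $\Psi_3=0$, and then $\Psi_4\le0$. The admissible $\lambda$ span $N(x)$, so $N(x)$ annihilates $T$. □

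We may therefore write $T=Df\circ A$, where $A$ is a smooth symmetric trilinear map into $R^n$. Let $W(x)$ be the span of the values of $A(x)$.

**Lemma 3.** *Under the assumptions of Lemma 2, the following hold at each $x$ near $\bar x$.*

*(a) $\rho(a,b,c,d)=h(A(a,b,c),d)$.*

*(b) $W$ is the orthogonal sum of the spaces $W_j=W\cap E_j$, where $E_1,\dots,E_r$ are the principal spaces that meet $W$ nontrivially.*

*(c) Let $\pi_j$ be the orthogonal projection on $W_j$ and $T_j=T(\pi_j\cdot,\pi_j\cdot,\pi_j\cdot)$. Then $T=\sum_jT_j$, and the values of $T_j$ span $P_j=Df(W_j)$. Moreover $T_j(\cdot,\cdot,d)=0$ if and only if $d$ lies in $L_j=W_j^\perp$.*

**Proof** Differentiate $T=Df\circ A$ and apply $\mu\in N(x)$. This gives
$$\mu^TD^4f(a,b,c,d)=h_\mu(A(a,b,c),d).$$
Taking $\mu=\lambda(x)$ proves (a). For general $\mu\in N(x)$, the right side is $\rho(a,b,c,S_\mu d)$, and it is symmetric. Thus $S_\mu$ can be moved from any argument of $\rho$ to any other.

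It follows that $S_\mu A(a,b,c)=A(S_\mu a,b,c)$, so $W$ is invariant. For two such operators $S,S'$,
$$\rho(a,b,c,SS'd)=\rho(a,S'b,Sc,d)=\rho(a,b,c,S'Sd).$$
Hence $(SS'-S'S)d\perp W$, so $S$ and $S'$ commute on $W$. Simultaneous diagonalization proves (b).

By (a), $\rho$ vanishes if one argument is orthogonal to $W$. It also vanishes if two arguments lie in different $W_j$, as one sees by moving an $S_\mu$ that has different eigenvalues on them. Therefore $A=\sum_jA(\pi_j\cdot,\pi_j\cdot,\pi_j\cdot)$, and the values of the $j$th term span $W_j$. Finally, let $d\in W_j$ and $T_j(\cdot,\cdot,d)=0$. By (a) and symmetry, $d$ is orthogonal to all values of $A$, so $d=0$. □

**Lemma 4.** *Let $\psi''>0$ and $\psi'''=a\psi'$ on an interval $I$, with $a\le0$, and let $\psi'(t_0)=0$ for some $t_0\in I$. Then the Taylor polynomials of $\psi$ satisfy $q_u(t_0)\le\psi(t_0)$ for all $u\in I$.*

**Proof** We have $\frac d{du}q_u(t_0)=\frac12a(u)\psi'(u)(t_0-u)^2$. This is nonnegative for $u<t_0$ and nonpositive for $u>t_0$. □

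## 3 Splitting of bonvex programs

**Theorem 1 (Splitting).** *Let $f:R^n\to R^k$ be real analytic and satisfy (B) at a regular point $\bar x$. Then there is a decomposition $R^n=X_0\oplus X_1\oplus\dots\oplus X_r$, $r\ge0$, for which*
$$f(x)=Q(x)+\sum_{j=1}^r\varphi_j(x_j)\qquad\text{for all }x=x_0+\dots+x_r\in R^n. \tag{2}$$
*Here $Q$ is quadratic. Each $\varphi_j$ is analytic and not quadratic, and takes its values in a subspace of dimension $n_j+1$, where $n_j=\dim X_j$. Moreover:*

*(i) if $j\ge1$ and $n_j=1$, then $Q$ does not depend on $x_j$;*

*(ii) if $\bar x$ is simple, then $n_j=1$ for all $j\ge1$;*

*(iii) if no derivative $\partial_vf$ with $v\ne0$ is affine, then $X_0=\{0\}$ and $Q$ is constant.*

**Proof** *Step 1. Smooth data.* Every neighbourhood of $\bar x$ contains a ball $U$ on which $r$ is constant and the spaces $W_j,E_j$ are smooth distributions. Indeed, first shrink to an open set where $\dim W$ is constant. Choose a point and a section $\mu$ of $N$ for which $S_\mu|_W$ has the largest number of distinct eigenvalues. By maximality, its eigenspaces near that point are smooth and are the $W_j$. Each $E_j$ is then the kernel of a smooth family of linear maps, so it has constant dimension on a smaller ball. If $\bar x$ is simple, we take $U$ so close to $\bar x$ that all $E_j$ are lines.

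A smooth family of subspaces is constant along a curve if it is spanned by sections whose derivatives along the curve remain in it. Call a distribution $\mathcal D$ *autoparallel* if $\partial_db\in\mathcal D$ for all its sections $b,d$. It is then constant along curves tangent to it.

Every vector of an autoparallel $\mathcal D(x)$ extends locally to a *straight* section $b$, meaning that $\partial_db=0$ for all $d\in\mathcal D$. To construct it, keep the image of $b$ constant under a fixed linear projection onto $\mathcal D(x)$. A straight section satisfies
$$b(y+\tau b(y))=b(y)\qquad\text{for small }\tau. \tag{3}$$

*Step 2. The distribution $E=E_j$ is autoparallel. The space*
$$\Pi_j=Df(E)+\operatorname{span}D^2f(E,E)$$
*has dimension $\dim E+1$, is constant along $E$, and meets $\operatorname{Im}Df$ in $Df(E)$.*

Let $N_0\subset N$ consist of those $\mu$ for which $S_\mu$ vanishes on $E$. Then $N=N_0\oplus R\lambda(x)$, so $\dim N_0=k-n-1$. Also $E$ is the common kernel of the forms $h_\mu$, $\mu\in N_0$.

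Let $\mu$ be a section of $N_0$, let $a$ be a section of $E$, and let $b$ be any vector field. Differentiate $\mu^TDf=0$ and $h_\mu(a,b)=0$ along $v$. Since $\mu^TT=0$, we obtain
$$(\partial_v\mu)^TDf=-h_\mu(v,\cdot),\qquad(\partial_v\mu)^TD^2f(a,b)=-h_\mu(\partial_va,b). \tag{4}$$
If $v\in E$, the first identity gives $\partial_v\mu\in N$. The left side of the second then vanishes for $b\perp E$, and its right side vanishes for $b\in E$. Hence $h_\mu(\partial_va,\cdot)=0$ for all $\mu\in N_0$, that is, $\partial_va\in E$.

By (4), $\Pi_j$ is annihilated by the span $\mathcal M$ of $N_0$ and all the vectors $\partial_v\mu$. Consider the map $m\mapsto m^TDf$ on $\mathcal M$. Its kernel contains $N_0$. Its image contains all the covectors $h_\mu(v,\cdot)$, and these span a space of dimension $n-\dim E$. Thus $\dim\mathcal M\ge k-\dim E-1$, and $\dim\Pi_j\le\dim E+1$.

The weight $\lambda(x)$ annihilates $\operatorname{Im}Df$ but not $D^2f(a,a)$ for $a\neq0$. This gives both equality of dimensions and $\Pi_j\cap\operatorname{Im}Df=Df(E)$. Finally, for straight sections $a,c$ and $d\in E$, the derivatives of $Df(a)$ and $D^2f(a,c)$ along $d$ are $D^2f(a,d)$ and $T(a,c,d)\in P_j$. Both lie in $\Pi_j$, so $\Pi_j$ is constant along $E$.

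*Step 3. The distribution $L_j$ is autoparallel, and $P_j$ is constant along segments tangent to it.*

Let $a,c$ be sections of $W_j$ and $b,d$ sections of $L_j$. By Lemma 3, $T(a,b,\cdot)=0$. Differentiating $T(a,c,b)=0$ along any $v$ gives
$$D^4f(a,c,b,v)=-T(a,c,\partial_vb)\in P_j. \tag{5}$$
Differentiating $T(b,d,a)=0$ along $c$ gives
$$D^4f(b,d,a,c)=-T(b,d,\partial_ca)\in Df(L_j).$$
Since $P_j\cap Df(L_j)=\{0\}$, taking $v=d$ in (5) yields $T(a,c,\partial_db)=0$. By Lemma 3(c), $\partial_db\in L_j$.

Now let $b$ be straight and let $J=Db$ be its Jacobian. Then
$$\partial_bT_j=-T_j(\cdot,\cdot,J\cdot). \tag{6}$$
If all three arguments lie in $W_j$, the product rule shows that $\partial_bT_j$ agrees with $\partial_bT$, so (6) is (5). If an argument lies in $L_j$, both sides vanish, because $L_j$ is constant along $b$ and $J$ vanishes on $L_j$.

Differentiating (3) gives $J(x+\tau b)(I+\tau J(x))=J(x)$. Together with (6), this shows that for fixed vectors $a,c,d$ and small $\tau$,
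$$T_j(x+\tau b)\big(a,c,(I+\tau J(x))d\big)=T_j(x)(a,c,d), \tag{7}$$
since the left side has zero derivative in $\tau$. In particular $P_j(x+\tau b)=P_j(x)$.

*Step 4. The space $L_j$ is constant on $U$.*

Fix $x\in U$ and a section $b$ of $L_j$. Define an endomorphism of $W_j(x)$ by $\beta d=\pi_j\partial_db$. It depends only on $b(x)$, and does so linearly. In view of Step 3 it suffices to prove $\beta=0$. We may take $b$ straight, with $b(x)\in W^\perp$ or $b(x)\in W_i$ for some $i\ne j$, since such vectors span $L_j(x)$.

We first isolate $T_j$ along the line $x+\tau b(x)$. There is a fixed linear projection $p:R^k\to P_j(x)$ such that
$$pT(x+\tau b)=T_j(x+\tau b)\qquad\text{for small }\tau. \tag{8}$$
If $b(x)\in W^\perp$, all the independent spaces $P_l$ are constant along the line by Step 3, and (8) is immediate.

If $b(x)\in W_i$, the spaces $P_l$ with $l\ne i$ are constant along the line. By Step 2, $P_i$ stays inside the fixed space $\Pi_i(x)$. Since $\Pi_i\cap\operatorname{Im}Df=Df(E_i)$ and $E_i\subset L_j$, we have
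$$P_j\cap\Big(\Pi_i+\sum_{l\ne j}P_l\Big)=\{0\}.$$
So $p$ exists in this case too.

By (7) and (8), for $a,c,d\in W_j(x)$,
$$pT(x+\tau b)\big(a,c,(I+\tau\beta)d\big)=T(x)(a,c,d).$$
Because $f$ is analytic on $R^n$, this holds for every real $\tau$. If $(I+\tau\beta)d=0$, Lemma 3(c) gives $d=0$. Hence $\beta$ has no nonzero real eigenvalue.

By (5), $T(a,c,\beta d)$ is symmetric in $a,c,d\in W_j$. Thus $\beta$, and every $\gamma$ in the real algebra generated by $I$ and $\beta$, can be moved between the arguments of $\rho$ on $W_j$. By polarization and Lemma 3, if $\rho(\gamma v,v,v,v)=0$ for all $v\in W_j$, then $\gamma=0$.

Write $\rho[v]=\rho(v,v,v,v)$, which is nonpositive by Lemma 2. Suppose $\beta\ne0$. Its minimal polynomial then has a repeated factor, or is squarefree with an irreducible quadratic factor.

In the first case the algebra contains $\gamma\ne0$ with $\gamma^2=0$. For all real $\tau$,
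$$0\ge\rho[v+\tau\gamma v]=\rho[v]+4\tau\rho(\gamma v,v,v,v),$$
which forces $\gamma=0$.

In the second case the algebra has the complex field as a direct factor. It therefore contains an idempotent $\gamma\ne0$ and an element $\delta$ with $\delta^4=-\gamma$. Then
$$\rho(\gamma v,v,v,v)=\rho[\gamma v]\le0,\qquad-\rho(\gamma v,v,v,v)=\rho[\delta v]\le0,$$
and again $\gamma=0$. Both cases are contradictory, so $\beta=0$.

*Step 5. The decomposition.*

Fix $x^*\in U$ and translate it to the origin; this does not affect the assertions. Put $X_j=E_j(x^*)$ for $j\ge1$, and let $X_0$ be the orthogonal complement of their sum. The constant space $L_j$ contains every $X_i$ with $i\ne j$.

By Lemma 3(c), $T(v,w,\cdot)=0$ on $U$ whenever $v\in X_0$, or $v$ and $w$ lie in different summands. By analyticity this holds on $R^n$. So the corresponding second derivatives are constant, and
$$f(x)=f(0)+\sum_{j=0}^r\varphi_j(x_j)+\sum_{0\le i<j\le r}D^2f(0)(x_i,x_j),\qquad\varphi_j=f|_{X_j}-f(0), \tag{9}$$
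with $\varphi_0$ quadratic. For $j\ge1$, the map $\varphi_j$ is not quadratic, since $T_j\ne0$. By Step 2 its derivative takes values in $\Pi_j(0)$ near the origin of $X_j$. Hence $\varphi_j$ takes values in $\Pi_j(0)$ everywhere. This proves (2), and (ii) follows from the choice of $U$.

*Step 6. If $W_j=E_j$, then $D^2f(X_j,L_j)=0$.*

Let $a$ be a straight section of $E_j$, and now put $J=Da$. For a fixed $b\in L_j$, the vector $Df(a)$ stays in the fixed space $P_j$ along $b$. Differentiating twice along $b$ gives
$$T(a,b,b)+2D^2f(Jb,b)+Df(\partial_b\partial_ba)\in P_j.$$
Applying $\lambda(x)$ yields $h(Jb,b)=0$. So $\Sigma=(I-\pi_j)J|_{L_j}$ is skew-adjoint. As $J$ vanishes on $E_j$, we have $\operatorname{tr}J\equiv0$ and $\operatorname{tr}J^2=-\|\Sigma\|^2$ in the Hilbert-Schmidt norm.

Differentiating $\partial_aa=0$ gives $\partial_aJ+J^2=0$. Taking traces, we get $\Sigma=0$. Thus all derivatives of $a$ lie in $E_j$, and $E_j=X_j$ throughout $U$.

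For $v\in X_j$ and $w\in L_j$, the vector $D^2f(v,w)$ is constant, since $T(v,w,\cdot)=0$. It is annihilated by $N(x)$ for every $x\in U$, because $v$ lies in a principal space and $w$ is orthogonal to it. By the implicit function theorem, every weight close to $\lambda(x^*)$ belongs to some such $N(x)$. Hence $D^2f(v,w)=0$.

If $n_j=1$, then $W_j=E_j$, and (9) gives (i). Finally, $W^\perp=\bigcap_jL_j$ is constant, and $\partial_vf$ is affine for each of its vectors $v$. Under the hypothesis of (iii) we therefore have $W=R^n$. Then $X_0=\{0\}$ and $W_j=E_j$ for all $j$, which proves (iii). □

Let $\nu(f)$ be the dimension of the span of $f_1,\dots,f_k$ modulo quadratic polynomials.

**Theorem 2 (Number of objectives).** *Under the hypotheses of Theorem 1:*

*(a) $\nu(f)\le n+r\le2n$. In particular, if $\nu(f)\ge n+2$, then $f-Q$ is a sum of two nonquadratic maps in complementary groups of variables.*

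*(b) At least $2\nu(f)-3n$ of the spaces $X_1,\dots,X_r$ are lines.*

*(c) If $n+2$ objectives are independent modulo constants, and no $\partial_vf$ with $v\ne0$ is affine, then $f$ itself is a sum of two nonquadratic maps in complementary groups of variables.*

*For every $n$, the value $\nu(f)=2n$ is attained by an analytic map that has a regular efficient point and is $R^{2n}_+$-η-bonvex on all of $R^n$.*

**Proof** By (2), $\nu(f)\le\sum_{j\ge1}(n_j+1)\le n+r$, which proves (a). If $s$ of the spaces are lines, the same sum is at most $2s+\frac32(n-s)$, which proves (b). In case (c), $Q$ is constant, so $n+2\le n+r$.

For the last assertion, put $\theta=\arctan t$ and
$$y_c(t)=\sqrt{1+t^2}\,\sin\big(\tfrac32\theta+c\big),\qquad|c|\le\tfrac\pi{12}.$$
Direct differentiation gives
$$y_c'=\tfrac54\cos\big(\tfrac12\theta+c\big)+\tfrac14\cos\big(\tfrac52\theta+c\big)\ge\tfrac38,\qquad y_c''=-\frac{5}{4(1+t^2)^2}\,y_c .$$
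Define $\psi_\pm(t)=\int_0^ty_{\pm\pi/12}$. The derivative of a nonzero nonnegative combination of $\psi_+$ and $\psi_-$ is a positive multiple of some $y_c$, and $y_c$ has a zero. By Lemmas 4 and 1(b), the pair $(\psi_+,\psi_-)$ is $R^2_+$-η-bonvex on $R$. The differential equation shows that no nontrivial combination of the pair is quadratic.

Take $f(x)=(\psi_+(x_j),\psi_-(x_j))_{j=1}^n$ and choose $\eta$ coordinate by coordinate. This map is bonvex and has $\nu(f)=2n$. The origin is regular with weight $(1,\dots,1)$. □

**Theorem 3 (Classification).** *Let $f:R^n\to R^k$ be real analytic with a regular point $\bar x$. Suppose that $\bar x$ is simple or that $\nu(f)=2n$. Then (B) holds if and only if, in suitable linear coordinates $(x_0,t_1,\dots,t_r)\in R^{n-r}\times R^r$,*
$$f=Q(x_0)+\sum_{j=1}^r\varphi_j(t_j), \tag{10}$$
*where $Q$ is quadratic and, near each $\bar t_j$,*
$$\varphi_j'''=a_j\varphi_j'\qquad\text{for a scalar function }a_j\le0. \tag{11}$$

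**Proof** Assume (B). Theorem 1(i), together with Theorem 1(ii) or Theorem 2(b), gives (10). Let $v_j$ be the coordinate vector of $t_j$. By (10), both $h$ and $\rho$ split along the groups of coordinates. Lemma 3(a) then gives
$$A(v_j,v_j,v_j)=a_jv_j,\qquad a_j=\frac{\rho(v_j,v_j,v_j,v_j)}{h(v_j,v_j)}\le0 .$$
Applying $Df$ gives (11).

Conversely, let $\lambda$ be near $\bar\lambda$ and let $x^0$ be the local minimizer of $\lambda^Tf$ near $\bar x$. Apply Lemma 4 to each $\lambda^T\varphi_j$ and add. This gives $\lambda^Tq_u(x^0)\le\lambda^Tf(x^0)\le\lambda^Tf(x)$ for $x,u$ near $\bar x$. □

Condition (11) has a classical meaning. The curve $\varphi_j$ is planar, and $\det(\varphi_j',\varphi_j'')$ is a constant, which is nonzero by regularity. So $t_j$ is proportional to affine arclength, and $a_j\le0$ says that the affine curvature is nonnegative.

**Theorem 4 (Generic rigidity).** *(a) Under the hypotheses of Theorem 1, if $\bar x$ is generic, then $f$ is quadratic. If $n\ge2$ and $k\ge n+2$, genericity holds on an open dense subset of the data $(Df(\bar x),D^2f(\bar x),\bar\lambda)$ allowed by Definition 2.*

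*(b) Let $F:R^n\times R^m\to R^k$ be real analytic. Suppose that every $F(\cdot,y)$ and every $-F(x,\cdot)$ is K-η-bonvex on its whole space, for a suitable $\eta$. Suppose also that at least one map in each of these two families has a generic regular efficient point. Then $F$ is quadratic in $(x,y)$.*

**Proof** (a) By Theorem 3, $f$ has the form (10). If $r\ge1$, then $v_1$ is a common eigenvector of all $S_\mu$, $\mu\in R^k$. Hence $r=0$.

For density, choose independent weights $\bar\lambda,\mu,\mu'$ with $\mu\in N(\bar x)$, which is possible since $k\ge n+2$. Their weighted Hessians can be varied independently. An arbitrarily small perturbation gives $S_\mu$ distinct eigenvalues. Since $n\ge2$, it can also ensure that no eigenvector of $S_\mu$ is an eigenvector of $S_{\mu'}$.

(b) By the implicit function theorem and openness, $F(\cdot,y)$ has a generic regular efficient point for all $y$ in an open set. Part (a) and analyticity give $D_x^3F\equiv0$. Similarly $D_y^3F\equiv0$.

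Fix $\lambda\in K^*$ and vectors $a,b$. By Lemma 1(a), $\lambda^T\partial_a^2F$ is a nonnegative quadratic polynomial in $y$, and $\lambda^T\partial_b^2F$ is a nonpositive quadratic polynomial in $x$. The constant $\lambda^T\partial_a^2\partial_b^2F$ is therefore both nonnegative and nonpositive, so it vanishes. This holds for all $a,b$. Both polynomials are thus affine and of one sign, hence constant. Since $K^*$ spans $R^k$, all third derivatives of $F$ vanish. □

Part (b) applies to each of the two kernels $f$ and $g$ of [8]. When its hypotheses hold for both, the objective of the mixed program is a quadratic polynomial.

## 4 Special cases

**(i) Boundary solutions.** The restriction $k>n$ can be replaced by a restriction on the active face. Let $F$ be analytic on $R^N$ and K-η-bonvex on a closed convex cone $C$, with $\eta(x,u)+u\in C$ as in [8]. Let $X$ be a subspace, and let $\bar x$ be a regular efficient point of $f=F|_X$ with weight $\bar\lambda$. Assume that $\bar x$ is interior to $C\cap X$ relative to $X$, and that $\nabla(\bar\lambda^TF)(\bar x)$ is interior to $C^*\cap X^\perp$ relative to the Euclidean complement $X^\perp$. For $C=R^N_+$ and a coordinate subspace $X$, these two conditions express strict complementarity.

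Let $q_u$ denote the Taylor polynomial of $F$. For $u\in X$ near $\bar x$ and $\lambda$ near $\bar\lambda$, the minimizer $y$ of $\lambda^Tq_u$ on $X$ lies in $C$, and the gradient there lies in $C^*\cap X^\perp$. Since $\lambda^Tq_u$ is convex, $y$ minimizes it on $C$. Hence
$$\lambda^Tq_u(y)\le\lambda^Tq_u(u+\eta)\le\lambda^TF(x)\qquad(x\in C).$$
Thus $f$ satisfies (B), and Theorems 1–3 apply to it with $n=\dim X$, however large $N$ is.

**(ii) Large blocks occur.** Let $n\ge2$, $(t,z)\in R^{n-1}\times R$ and $w=z-\frac12|t|^2$. Define
$$f=\big(w,\ wt,\ \tfrac12w^2+\tfrac12w|t|^2\big)\in R^{n+1}.$$
Up to scale, every weight near $\bar\lambda=(-1,0,1)$ has the form $\lambda=(\frac12|t_0|^2-w_0,-t_0,1)$. Put
$$z_0=w_0+\tfrac12|t_0|^2,\qquad\tau=t-t_0,\qquad\zeta=z-z_0-t_0^T\tau.$$
Expansion gives
$$\lambda^Tf=-\tfrac12w_0^2+\tfrac12\zeta^2+\tfrac12w_0|\tau|^2-\tfrac18|\tau|^4 .$$
The point $(0,1)$ is regular. For $u=(t,z)$ we have $\lambda^Tq_u(t_0,z_0)=\lambda^Tf(t_0,z_0)-\frac38|\tau|^4$, so (B) holds.

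The last objective equals $\frac12z^2-\frac18|t|^4$. Suppose that vectors $(a,\alpha)$ and $(b,\alpha')$ lie in different summands of (2). Then $\partial_a\partial_b|t|^4$ is constant, which means
$$(a^Tb)|t|^2+2(a^Tt)(b^Tt)\equiv0.$$
This forces $a=0$ or $b=0$. Hence one block has dimension at least $n-1$, and the block sizes in Theorem 1 admit no absolute bound. For $n\ge3$, the example also shows that the extra hypothesis of Theorem 3 cannot be dropped.

**(iii) Analyticity on the whole space is needed.** On the half-plane $z>0$, let
$$f(t,z)=\big(z^2\psi_+(t/z),\ z^2\psi_-(t/z),\ z,\ z^2\big),$$
with $\psi_\pm$ as in the proof of Theorem 2. The point $(0,1)$ is regular with weight $(1,1,-2,1)$. It is simple, because the weights $(1,1,0,0)$ and $(0,0,-2,1)$ lie in $N(0,1)$ and their Hessians are positive multiples of $dt^2$ and $dz^2$.

The Taylor polynomial of $z^2\psi(t/z)$ at a point with $t/z=s$ is $z^2q_s(t/z)$, where $q_s$ is that of $\psi$. Lemma 4 therefore gives (B). However, the kernel of $D^3f(t,z)$ is the line through $(t,z)$. For a map of the form (10), that kernel is a fixed subspace on a dense open set. So Theorem 3 fails on a proper subdomain.

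## 5 Conclusions

For a map analytic on $R^n$, bonvexity near one regular efficient point forces the decomposition (2). Separability up to quadratic terms thus follows from bonvexity once $n+2$ objectives are independent modulo quadratics, and no more than $2n$ can be. At simple points, and in the extremal case, the admissible maps have been classified completely.

Two questions remain open. We do not know whether the quadratic part in (2) can always be made independent of $x_1,\dots,x_r$; Theorem 1 gives this for one-dimensional blocks, and when no directional derivative is affine. Nor do we know whether blocks of dimension greater than one are ever needed when bonvexity holds on all of $R^n$, since the example in Section 4(ii) satisfies (B) only locally.
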